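# WHEN THE FIRST ANSWER CAN BE GUESSED: A SIMPLER PROOF OF THE SPARSE-SIGNATURE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor facing $M$ occupancy-separated policies with $b$-sparse exact signatures succeeds after $n$ state queries with probability at most $(nb+1)/M$. Existing proofs fix the auditor's randomness and count candidates along a path of its decision tree. We give a proof that examines only the first query. Its answer can be guessed with error probability at most $b/M$, so deleting the query costs at most $b/M$ in success. With no queries left, success is at most $1/M$. The argument applies directly to randomized adaptive auditors and keeps the exact constant. An MDP with $M$ absorbing states attains the bound for $b=1$, replacing a construction with $16M^2+2$ states. The bound is known, and the method adapts the query elimination of Jain and Zhang. The contribution is the simpler proof.

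## 1 INTRODUCTION

Two policies can earn the same return and still act differently. An auditor who wants to know which one is deployed must inspect its actions, and this is slow when almost all candidates agree at each state. The auditor may, however, randomize and adapt its queries to what it has seen. How much of that strategy does a lower-bound proof need to follow?

The main theorem of Anonymous (2027, Theorem 5) quantifies the difficulty. If $M$ candidates have separated occupancies, and at most $b$ of them depart from a background response at any state, then $n$ queries give success probability at most $(nb+1)/M$. Its proof reduces to a deterministic auditor, traces the run in which every response is background, and sorts the candidates by whether they leave that run.

We show that the first query is the only one that needs analysis. Write $p_n$ for the best success probability with $n$ queries. The proof consists of two inequalities:

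$$p_0\le \frac1M,\qquad p_n\le p_{n-1}+\frac bM\quad(n\ge1). \tag{1}$$

Separation gives the first. Sparsity gives the second, because an auditor can guess its first answer instead of asking for it. We obtain the whole theorem, including its minimax statement, without invoking any earlier result. We also recover its capacity form and simplify the family that attains it.

## 2 Related Work

The occupancy formulation and the bound appear in Shihab et al. (2026) and Anonymous (2027). Both count the indices excluded by background responses to a deterministic auditor and then pass to randomized auditors by the averaging argument of Yao (1977). We use their definitions.

That counting method is classical in exact learning. Angluin (1988) applies it to classes in which a membership query removes at most one hypothesis. For Boolean responses, the order $M/b$ follows from Servedio & Gortler (2000, Lemma 4), who build on Bshouty et al. (1996). Hutton et al. (2026) give a compact version for singleton queries: a tree of depth $n$ has at most $n+1$ nonempty cells, each cell allows one correct guess, and a randomized learner is a mixture of trees. Our proof counts neither cells nor surviving candidates.

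The closest method is that of Jain & Zhang (2011), who bound query complexity in terms of influence by repeatedly eliminating an algorithm's first query. The plan of Equation 1 is theirs. Their theorem assumes independent input coordinates, so that resampling one answer preserves the input law. It does not apply here, because a random candidate's responses at different states are generally dependent. We substitute the background answer and pay for the event that it is wrong. Comparing two runs that agree outside a bad event is also standard, and is called the difference lemma by Shoup (2004). We know of no earlier proof of the sparse-signature bound by this route, although so short an argument may be folklore.

## 3 Occupancies and Exact-Query Auditors

Fix a finite MDP with states $\mathcal S$, actions $\mathcal A$, rewards $r\in[0,1]$, initial law $\mu_0$, and discount $\gamma\in[0,1)$. Put $H=(1-\gamma)^{-1}$. The occupancy and value of a stationary policy $\pi$ are

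$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}^{\pi}(s_t=s,\ a_t=a),\qquad V^\pi=\sum_{s,a}d^\pi(s,a)\,r(s,a).$$

For a deployment class $\mathcal F$, let $\mathfrak R_\varepsilon$ consist of the policies in $\mathcal F$ whose value is within $\varepsilon$ of the global optimum. Total variation, TV, is half the $\ell_1$ distance.

**Definition 1 (Occupancy capacity).** *For nonempty $\mathfrak R_\varepsilon$, the capacity $H^{\mathcal F}_{\rm opt}(\varepsilon)$ is the base-two logarithm of the least number of closed TV balls of radius $1/H$ that cover $\{d^\pi:\pi\in\mathfrak R_\varepsilon\}$.*

**Definition 2 (Auditor and success).** *An $n$-query auditor draws a random seed independently of the deployed policy $\pi$. For $t=1,\dots,n$, it chooses a state $x_t$ as a function of the seed and the earlier responses, and receives $\pi(\cdot\mid x_t)$. Its output is a function of the seed and all responses. In identification, it succeeds by naming the index of $\pi$ in a given family. In occupancy auditing, it succeeds by returning $\widehat d$ with $\mathrm{TV}(\widehat d,d^\pi)\le1/H$.*

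This describes every randomized adaptive auditor that makes at most $n$ queries. A shorter run is padded with ignored queries, and the functions are extended arbitrarily to response sequences that cannot occur.

## 4 Exact Queries: Guessing the First Answer

**Definition 3 (Separation and sparsity).** *Policies $\pi_1,\dots,\pi_M\in\mathfrak R_\varepsilon$ are separated if $\mathrm{TV}(d^{\pi_i},d^{\pi_j})>2/H$ whenever $i\ne j$. Their exact signatures are $b$-sparse if each state $s$ has a background distribution $y_\perp(s)$ such that $\pi_i(\cdot\mid s)\ne y_\perp(s)$ for at most $b$ indices $i$.*

**Theorem 4 (Sparse-signature lower bound; Anonymous, 2027, Theorem 5).** *Let $\pi_1,\dots,\pi_M$ be separated with $b$-sparse exact signatures, $b\ge1$, and deploy $\pi_I$ with $I$ uniform on $[M]$. In both identification and occupancy auditing, every $n$-query auditor satisfies*

$$\Pr(\text{success})\le\min\left\{1,\frac{nb+1}{M}\right\}. \tag{2}$$

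*Success probability at least $1-\delta$, either under this prior or against every admissible policy, therefore requires $n\ge((1-\delta)M-1)/b$.*

*Proof.* Fix either task, and let $p_n\le1$ be the supremum of the success probabilities of $n$-query auditors.

With no queries, the output is independent of $I$. Any output is correct for at most one index, since an estimate within $1/H$ of two occupancies would put them within $2/H$ of each other. Hence $p_0\le1/M$.

Given an $n$-query auditor $A$ with $n\ge1$, let $A'$ run $A$ with the same seed but answer the first query $x_1$ itself, with $y_\perp(x_1)$. It passes the other $n-1$ queries to the oracle. When the guessed answer is right, $A'$ and $A$ have the same output. Since $x_1$ depends only on the seed, it is independent of $I$, so by sparsity the guess is wrong with probability at most $b/M$. Thus

$$\Pr(A\text{ succeeds})\le\Pr(A'\text{ succeeds})+\frac bM\le p_{n-1}+\frac bM.$$

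This proves Equation 1, and hence Equation 2. A guarantee against every policy holds in particular for $\pi_I$, so either form of the guarantee gives $1-\delta\le(nb+1)/M$. □

The proof never conditions on the guess being right. The auditor $A'$ faces the same $M$ candidates under the same uniform prior, so there is no posterior to track. It may query $x_1$ again and contradict its own guess, but only on the event already paid for.

**Corollary 5 (Capacity form).** *If the family in Theorem 4 has $M\ge c\,2^{H^{\mathcal F}_{\rm opt}(\varepsilon)}$, occupancy auditing with error at most $\delta$ requires*

$$n\ge\frac{(1-\delta)\,c\,2^{H^{\mathcal F}_{\rm opt}(\varepsilon)}-1}{b}.$$

*This is $\Omega(2^{H^{\mathcal F}_{\rm opt}(\varepsilon)})$ for fixed $c>0$, fixed $\delta<1$, and $b=O(1)$.*

The corollary follows by substituting the assumed bound on $M$. It recovers Corollary 6 of Anonymous (2027).

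### 4.1 A hard family with no branches

Theorem 7 of Anonymous (2027) shows that the hypotheses can hold together and that Equation 2 can be an equality. Its statement is the case $H=16M$ of the following.

**Theorem 6 (Absorbing-state MDP).** *For every $M\ge2$ and $H>M$, some MDP with $M$ states, two actions, and effective horizon $H$ has a class $\mathcal F_M$ of $M$ optimal deterministic policies that are separated, have 1-sparse exact signatures, and satisfy $H^{\mathcal F_M}_{\rm opt}(0)=\log_2M$. Under the uniform prior, the best identification probability with $n$ queries is $\min\{1,(n+1)/M\}$.*

Start in a uniformly random state and stay there forever, collecting reward one. Let $\pi_i$ play action one at state $i$ and action zero elsewhere. Any two occupancies are then at distance exactly $2/M$. This is the singleton class of exact learning written as an MDP. It is also the earlier hidden-branch construction with its root and sink removed and each branch contracted to a loop, so no discounted branch mass has to be estimated. Appendix A checks each claim.

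## 5 Discussion and Conclusion

The earlier proof is already short, and both proofs rest on the fact that a background answer is rarely wrong. The simplification lies in what must be built around that fact. Table 1 compares the two complete arguments.

Table 1: Ingredients of the counting proof (Anonymous, 2027, Appendix A.1) and of the proof above.

| Ingredient | Counting proof | Proof of Theorem 4 |
|---|---|---|
| Fixing the seed and averaging afterward | Needed | Not needed |
| Queries examined | The whole all-background path | The first |
| Use of sparsity | A union of exceptional sets along the path | One exceptional set |
| Cases for the deployed index | Inside or outside that union | No partition of the indices |
| Induction | Indices outside the union follow the path | $p_n\le p_{n-1}+b/M$ |
| Use of separation | Converts an estimate into an index | Bounds $p_0$ |

An adaptive query can be correlated with the deployed index, so sparsity does not directly bound its chance of an exceptional response. The counting proof deals with this by constructing a reference run and determining which candidates follow it. Query elimination applies sparsity only to a first query, where no such correlation exists. Separation then limits what an auditor achieves with no queries, and sparsity limits what one more query can add.

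## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

Section 4 contains the entire proof of Theorem 4, and Appendix A proves Theorem 6. Neither relies on a cited result or a computation. The episode, noisy-trigger, regularization, and empirical results of Anonymous (2027) are separate from its main theorem and are not treated here.

## A Proof Details for the Hard Family

*Proof of Theorem 6.* Take $\mathcal S=[M]$, $\mathcal A=\{0,1\}$, $\mu_0$ uniform, $r\equiv1$, and $\gamma=1-1/H$. Both actions leave every state unchanged. Let $\pi_i$ play action $\mathbf 1\{s=i\}$ at state $s$, and put $\mathcal F_M=\{\pi_1,\dots,\pi_M\}$. All policies have value one and are therefore optimal. Only $\pi_s$ departs from action zero at state $s$, so the signatures are 1-sparse.

Under $\pi_i$ the state-action pair never changes, so $d^{\pi_i}$ is uniform on the $M$ pairs $(s,\mathbf 1\{s=i\})$. For $i\ne j$ the two supports share exactly $M-2$ pairs, which gives

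$$\mathrm{TV}(d^{\pi_i},d^{\pi_j})=\frac2M>\frac2H.$$

By the triangle inequality, a ball of radius $1/H$ contains at most one of these occupancies. One ball around each gives a cover. The capacity is thus $\log_2M$.

Theorem 4 bounds the identification probability by $\min\{1,(n+1)/M\}$. To attain it, put $k=\min\{n,M-1\}$ and query states $1,\dots,k$. Output the state that returns action one, or $k+1$ if none does. This is correct exactly when $I\le k+1$, which has probability $(k+1)/M=\min\{1,(n+1)/M\}$. □
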